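# Spurious Phase Boundaries in Optimal Transport Between Noisy Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A step of a diffusion model is often pictured as the optimal transport map between two successive noisy marginals. We ask whether the two maps have the same singularities. In the noising direction, the probability flow is Lipschitz with a constant independent of the data, and Caffarelli's contraction theorem suggests that the optimal map should be too. We show that this fails in every dimension $d\ge2$ and for every pair of noise levels. The optimal map can exchange mass between two equally weighted modes, however far apart they are, and it tears them in doing so. We determine the worst-case size of this exchange. For a relative step $\epsilon$ and a large gap of $2H$ noise standard deviations, it has order $\epsilon^6/H^2$ in each fixed dimension, whereas the flow exchanges at most $e^{-cH^2}$. The upper bound comes from a third-order $L^2$ estimate valid for all data with finite second moment. In high dimension, the tears occur for data in the unit cube, at an inverse-polynomial noise level, even with exponentially small steps.

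## 1 INTRODUCTION

A deterministic diffusion sampler moves points along the probability flow ODE (PF-ODE) of Song et al. (2021). Narrow regions where the resulting map has a very large Jacobian are called phase boundaries. The paper *Caffarelli Regularity and Hierarchical Phase Boundaries in Diffusion Models*, cited below as [CR], proposes to explain them through optimal transport (OT). It replaces each short stretch of the flow by the Brenier map between the corresponding noisy marginals, and studies the singular sets of these maps.

This raises a question about the replacement itself: **can the OT step have phase boundaries where the flow has none?**

**A contraction principle to test** The question has a clean form in the noising direction. For any data, the flow from noise variance $s$ to variance $t>s$ is $\sqrt{t/s}$-Lipschitz. Does the Brenier map between the same marginals obey this bound, or any bound independent of the data?

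There is evidence that it should. The two maps coincide for one-dimensional, product and radial data. The bound also holds for arbitrary multimodal data if the second marginal is replaced by its high-noise approximation $\mathcal N(0,tI)$. This is a case of the contraction theorem of Caffarelli (2000).

**A nonlocal obstruction** The bound nevertheless fails. The displacement of the flow is a gradient up to third order in the step. Along an asymmetric periodic pattern, the third-order term has a nonzero average, so its line integral grows with the length of the pattern. A Brenier map has zero circulation around every loop. If two modes carry opposite patterns, it can cancel the accumulated circulation only by sending mass from one mode to the other.

**Our contributions**

- We prove that an OT step and a flow step differ by $O(d^{5/2}\epsilon^3)$ in $L^2$, without regularity assumptions on the data (Theorem 1).
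- Our main result constructs data for which the OT step moves a mass of order $\epsilon^6/H^2$ across a gap, the largest possible order. The map and its inverse have Jacobian determinant at least $e^{H^2/3}$ at points where the flow can be nearly the identity (Theorem 2).
- We deduce that no data-independent Lipschitz bound holds between noisy marginals, and that exponentially small steps do not prevent tears for bounded data in high dimension (Corollary 3).

## 2 THEORETICAL ANALYSIS

### 2.1 NOTATION

The data law $\mu$ is a probability measure on $\mathbb R^d$ with finite second moment. We write $\gamma_r$ for the centered Gaussian density with covariance $rI$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $c,C$ denote positive absolute constants that may change from line to line. A *mode* means a separated part of the data support.

### 2.2 DIFFUSION GENERATIVE MODELS

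Let $X_0\sim\mu$ and $Z\sim\gamma_1$ be independent. Then $X_r=X_0+\sqrt r\,Z$ has density $\rho_r=\mu*\gamma_r$. The PF-ODE is

$$\dot x_r=v_r(x_r),\qquad v_r(x)=-\tfrac12\nabla\log\rho_r(x)=\frac{\mathbb E[Z\mid X_r=x]}{2\sqrt r}.\tag{1}$$

Its flow is globally defined for $r>0$ and carries the marginals to one another (see Wan et al., 2025). Variance-preserving and flow-matching parametrizations differ from (1) by a time change and scalar dilations, which preserve optimality.

Fix $s>0$ and $t=(1+\epsilon)s$. Let $F$ be the flow map from time $s$ to time $t$, and let $T=\nabla\Phi$ be the Brenier map from $\rho_s$ to $\rho_t$. The corresponding generative steps are $F^{-1}$ and $T^{-1}$.

The Brenier map between smooth positive densities on $\mathbb R^d$ is a smooth diffeomorphism (Caffarelli, 1992; Cordero-Erausquin & Figalli, 2019). In particular,

$$\det\nabla T(x)=\rho_s(x)/\rho_t(T(x)).\tag{2}$$

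This is the volume factor $\sqrt{\det G}$ of the Euclidean pullback metric $G=\nabla T^\top\nabla T$.

Differentiating (1) gives

$$\nabla v_r(x)=\frac{I}{2r}-\frac{\operatorname{Cov}(X_0\mid X_r=x)}{2r^2}\preceq\frac I{2r}.\tag{3}$$

Grönwall's lemma then yields the known bound $\operatorname{Lip}(F)\le\sqrt{t/s}$ (compare Kim & Milman, 2012; Mikulincer & Shenfeld, 2022).

### 2.3 OPTIMAL TRANSPORT FOLLOWS THE FLOW TO THIRD ORDER

On average, the approximation used in [CR] is accurate for all data.

**Theorem 1.** *For every $d$, every $\mu$ and every $0<\epsilon\le1$,*

$$\|T-F\|_{L^2(\rho_s)}\le C\,d^{5/2}\epsilon^3\sqrt s.$$

The proof is in Appendix A.1. The errors add up without amplification.

**Corollary 1.** *Let $t_k=(1+\epsilon)^ks$ with $\epsilon\le1$. Let $T^{(N)}$ be the composition of the first $N$ OT steps, and $F^{(N)}$ the flow from $s$ to $t_N$. Then*

$$\|T^{(N)}-F^{(N)}\|_{L^2(\rho_s)}\le C\,d^{5/2}\epsilon^2\sqrt{t_N}\,\log(t_N/s).$$

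*Proof.* Let $E_k$ be the error after $k$ steps. Since $T^{(k)}$ pushes $\rho_s$ to $\rho_{t_k}$, Theorem 1 and the Lipschitz bound for the flow give

$$E_{k+1}/\sqrt{t_{k+1}}\le E_k/\sqrt{t_k}+Cd^{5/2}\epsilon^3.$$

Sum over $k$ and use $N\epsilon\le2\log(t_N/s)$. $\square$

### 2.4 OPTIMAL TRANSPORT TEARS SEPARATED MODES

**Assumption 1.** *The support of $\mu$ is the union of two nonempty closed sets $\Omega_+,\Omega_-$ at distance at least $2H\sqrt s$.*

The *phase* of $x$ is the sign of $\operatorname{dist}(x,\Omega_-)-\operatorname{dist}(x,\Omega_+)$. For a map $S$, let $\operatorname{Leak}(S)$ be the probability that $X_s$ and $S(X_s)$ have different phases.

**Corollary 2.** *Under Assumption 1, for $\epsilon\le1$,*

$$\operatorname{Leak}(F)\le2^{1+d/2}e^{-H^2/36},\qquad \operatorname{Leak}(T)\le\frac{Cd^5\epsilon^6}{H^2}+2^{1+d/2}e^{-H^2/36}.$$

*Proof.* If $T$ changes the phase, then one of $|X_s-X_0|$, $|F(X_s)-X_s|$ and $|T(X_s)-F(X_s)|$ is at least $H\sqrt s/3$. Lemma 3 bounds the probabilities of the first two events. Theorem 1 and Chebyshev's inequality bound the third. For $F$, only the first two are needed. $\square$

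The polynomial term in the second bound cannot be removed.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $d\ge2$, $s>0$, and*

$$0<\epsilon\le c_0d^{-4},\qquad H^2\ge C_0\big(d+\log(1/\epsilon)\big).$$

*There is a law $\mu$ satisfying Assumption 1, whose two modes are polygonal curves of mass $1/2$ each, contained in a cube of side*

$$C_0\,d^8H\,(H/\epsilon^3)^{1/(d-1)}\sqrt s.$$

*If $\mathcal U$ denotes the set of points within distance $H\sqrt s/3$ of its support, then:*

1. $\operatorname{Leak}(T)\ge c_0\epsilon^6/H^2$.
2. $\max_{\mathcal U}\det\nabla T\ge e^{H^2/3}$ *and* $\max_{\mathcal U}\det\nabla(T^{-1})\ge e^{H^2/3}$.
3. *On $\mathcal U$, both $\|\nabla F-I\|_{\rm op}$ and $\|\nabla(F^{-1})-I\|_{\rm op}$ are at most $e^{C_0\epsilon H^2}-1$.*

We construct $\mu$ in Section 3 and prove the theorem in Appendix A.2. In this range of parameters, the worst-case leak of an OT step therefore lies between $c\epsilon^6/H^2$ and $Cd^5\epsilon^6/H^2$.

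**Example 1.** Take $d=2$, $H=\epsilon^{-1/4}$ and $\epsilon$ small. Throughout $\mathcal U$, the generative flow step has Jacobian $I+O(\sqrt\epsilon)$. At some point of $\mathcal U$, the generative OT step has Jacobian determinant at least $\exp(\epsilon^{-1/2}/3)$.

**Corollary 3.** *Let $d\ge2$.*

*(a) For any $0<s<t$ and $K<\infty$, some uniform distribution on a finite set has $\operatorname{Lip}(T)>K$.*

*(b) If $e^{-d}\le\epsilon\le c_0d^{-4}$, some distribution on $[0,1]^d$ has $\operatorname{Lip}(T)\ge e^d$ at noise level $\sqrt s=cd^{-9}$.*

*(c) The power $\epsilon^3$ in Theorem 1 is optimal. For $p>2$ and fixed $\epsilon\le c_0d^{-4}$, the norm $\|T-F\|_{L^p(\rho_s)}$ is unbounded over data distributions.*

The proof is in Appendix A.3.

## 3 METHODS

**A one-dimensional ratchet** Write $\mathcal D=\partial_r+v_r\cdot\nabla$, so that $\mathcal D^2v$ is the third time derivative of a trajectory. On the real line, let

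$$w(\tau)=1+\alpha(\cos\tau+\sin2\tau),\qquad p=w*\gamma_1.$$

Let $b_1$ be the value of $\mathcal D^2v$ at $r=1$ for the periodic velocity $v_r=-\frac12(\log(w*\gamma_r))'$. Angle brackets denote averages over a period.

**Lemma 1.** *There is $\alpha\in(0,1/4]$ such that $\beta:=\langle b_1\rangle>0$.*

*Proof.* Put $\ell=\log(w*\gamma_r)$. Since $\partial_r\ell=\frac12(\ell''+\ell'^2)$, the acceleration is

$$a=\mathcal Dv=-\tfrac14(\ell'''+\ell'\ell'').$$

It has zero average for every $r$. Hence, at $r=1$,

$$\beta=\langle va'\rangle=-\langle v'a\rangle=-\tfrac18\langle\ell'(\ell'')^2\rangle.$$

For $f=a_1\cos\tau+a_2\sin2\tau$, expansion gives

$$\langle f'(f'')^2\rangle=-2a_1^2a_2+\tfrac12a_1^2a_2=-\tfrac32a_1^2a_2.$$

At $r=1$ we have $\ell=\alpha(e^{-1/2}\cos\tau+e^{-2}\sin2\tau)+O(\alpha^2)$ in $C^2$. Thus $\beta=\frac3{16}e^{-3}\alpha^3+O(\alpha^4)$. $\square$

Fix this $\alpha$. Then $\beta$ is an absolute constant, and $\frac12\le w,p\le\frac32$.

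**Parameters** By scaling, take $s=1$. Let $A$ be a large absolute constant, chosen in Appendix A.2. Take $c_0=A^{-2}$, and take $C_0$ large in terms of $A$. The hypotheses of Theorem 2 then imply

$$\epsilon\le\frac1{Ad^4},\qquad 2^d(AdH/\epsilon)^{20}\le e^{H^2/40}.\tag{4}$$

Choose a tube radius, an edge length and a total length:

$$R=Ad^3H,\qquad L\in2\pi\mathbb Z\cap[A^2d^8H,\,2A^2d^8H],\qquad \Lambda\in L\mathbb Z\cap\Big[\frac{AH^2}{\epsilon^3},\frac{2AH^2}{\epsilon^3}\Big].$$

The last choice is possible because (4) gives $L\le AH^2/\epsilon^3$.

**Two opposite layers** Let $\Gamma:[0,\Lambda]\to\mathbb R^{d-1}$ be a unit-speed, self-avoiding path along edges of $L\mathbb Z^{d-1}$, starting at a vertex. Cubic grids have Hamiltonian paths, so $\Gamma$ can be placed in a cube of side $L(\Lambda/L+1)^{1/(d-1)}$. This gives the size claimed in Theorem 2. Put

$$c_+(\tau)=(\Gamma(\tau),H),\qquad c_-(\tau)=(\Gamma(\Lambda-\tau),-H).$$

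Let $\iota$ be a uniform sign, and let $\tau$ independently have density $w/\Lambda$ on $[0,\Lambda]$. We define $\mu$ as the law of $c_\iota(\tau)$. The phase of a point is then the sign of its last coordinate. For $d=2$, the data are two parallel segments with mirror-image densities.

**Outline of the argument** Consider the loop that runs out along the upper layer and back along the lower one. Along the layers, the third-order term of the flow contributes a line integral of order $\beta\epsilon^3\Lambda\asymp\beta AH^2$. If $T$ leaked little, conservation of mass would force it to reproduce this contribution. But $T$ is a gradient, and convexity of $\Phi$ lets the two crossings of the gap cancel only $O(H^2)$. The proof makes this precise for an average of such loops.

## 4 RELATED WORK

The closest work is [CR], which motivates the question and discusses Lipschitz OT maps between multimodal laws in its Appendix A.5. Tanana (2021) and Lavenant & Santambrogio (2022) showed that heat flow maps need not be optimal. Pierret et al. (2026) and Bozorgnia (2026) compare the two partitions for atomic data. These works establish that the maps differ. Theorem 2 shows that their regularity can differ without bound over an arbitrarily short step.

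Caffarelli's contraction theorem has been extended by Colombo, Figalli & Jhaveri (2017), Ammari & Figalli (2026) and Gwóźdź (2026), under quantitative assumptions on the densities. Corollary 3 shows that a common origin under Gaussian smoothing cannot replace such assumptions. Lee (2018) proves a Harnack inequality for the Jordan–Kinderlehrer–Otto scheme. That result concerns the variational iterates, rather than the exact marginals used here and in [CR].

Tears caused by disconnected targets go back to Caffarelli (1992); see also Kitagawa & McCann (2019). Wolansky (2017) studies transport across gaps forced by a mass imbalance. Our modes have no imbalance.

The proof of Theorem 1 combines three existing tools: the implicit midpoint rule, Lasry–Lions regularization (1986), and the duality argument for stability of Brenier maps (Gigli, 2011; Hütter & Rigollet, 2021).

## 5 DISCUSSION

Composed OT steps approximate the noising flow to second order in $L^2$, for all data with finite second moment. The error of one step, however, can be carried by a few points that jump arbitrarily far. A high-Lipschitz region of an OT step is therefore not, by itself, evidence of a phase boundary of the diffusion model.

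Our examples depend on $\epsilon$, so they do not conflict with local convergence for fixed data as $\epsilon\to0$. Corollary 3(b) shows how nonuniform such convergence must be. We have not optimized the powers of $d$, and we have not determined how the tears of successive steps interact.

## REFERENCES

- [CR] *Caffarelli Regularity and Hierarchical Phase Boundaries in Diffusion Models.* Manuscript.
- B. Ammari, A. Figalli (2026). A dimension-free interpolation of Caffarelli's contraction theorem. arXiv:2605.24443.
- F. Bozorgnia (2026). Speciation in score-based diffusion as a partition problem. arXiv:2611.39479.
- L. Caffarelli (1992). The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*
- L. Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- M. Colombo, A. Figalli, Y. Jhaveri (2017). Lipschitz changes of variables between perturbations of log-concave measures. *Ann. Sc. Norm. Super. Pisa.*
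- D. Cordero-Erausquin, A. Figalli (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*
- N. Gigli (2011). On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.*
- M. Gwóźdź (2026). Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052.
- J.-C. Hütter, P. Rigollet (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.*
- Y.-H. Kim, E. Milman (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*
- J. Kitagawa, R. McCann (2019). Free discontinuities in optimal transport. arXiv:1708.04152.
- J.-M. Lasry, P.-L. Lions (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.*
- H. Lavenant, F. Santambrogio (2022). The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*
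- P. W. Y. Lee (2018). A Harnack inequality for the Jordan–Kinderlehrer–Otto scheme. *J. Evol. Equ.*
- D. Mikulincer, Y. Shenfeld (2022). On the Lipschitz properties of transportation along heat flows. arXiv:2201.01382.
- E. Pierret, J. Hertrich, S. Hurault, J. Delon (2026). Tessellations of semi-discrete flow matching. arXiv:2605.07513.
- Y. Song et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR.*
- A. Tanana (2021). Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. arXiv:1709.06464.
- R. Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- C. Villani (2009). *Optimal Transport: Old and New.* Springer.
- Z. Wan, Q. Wang, G. Mishne, Y. Wang (2025). Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730.
- G. Wolansky (2017). From optimal transportation to optimal teleportation. arXiv:1402.3990.

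# A PROOFS FROM SECTION 2

## A.1 PROOF OF THEOREM 1

If $\epsilon>1/4$, optimality of $T$ and Lemma 2 give

$$\|T-F\|_{L^2(\rho_s)}\le2\|F-\mathrm{id}\|_{L^2(\rho_s)}\le C\sqrt{ds},$$

which suffices. Assume $\epsilon\le1/4$. Rescale so that $s=1-\kappa$ and $t=1+\kappa$, where $\kappa=\epsilon/(2+\epsilon)\le1/9$.

**A regular competitor.** Let $\Psi=\frac12|\cdot|^2+\log\rho_1$, so that $v_1=\frac12(\mathrm{id}-\nabla\Psi)$. Take $\tilde\Psi$ and $K$ from Lemma 4 with $M=1/\kappa$, and put $\tilde v=\frac12(\mathrm{id}-\nabla\tilde\Psi)$.

Then $\mathrm{id}-\kappa\tilde v=\nabla f$ for a function $f$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$. Define

$$S=(\mathrm{id}+\kappa\tilde v)\circ(\mathrm{id}-\kappa\tilde v)^{-1}=\nabla\varphi,\qquad \varphi=2f^*-\tfrac12|\cdot|^2,$$

where $f^*$ is the Legendre transform. We have $\frac13I\preceq\nabla^2\varphi\preceq3I$, and hence

$$\tfrac16|y-S(x)|^2\le\varphi(x)+\varphi^*(y)-x\cdot y\le\tfrac32|y-S(x)|^2.$$

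Integrate against $\rho_s$, first with $y=T(x)$ and then with $y=F(x)$. The two maps have the same pushforward, and $T$ maximizes the integral of $x\cdot y$. Therefore $\|T-S\|\le3\|F-S\|$ in $L^2(\rho_s)$, and

$$\|T-F\|_{L^2(\rho_s)}\le4\|F-S\|_{L^2(\rho_s)}.\tag{5}$$

**The midpoint error.** Let $x_r$ solve (1) with $x_s\sim\rho_s$. Put

$$\bar x=\tfrac12(x_s+x_t),\qquad R_2=\bar x-x_1,\qquad R_3=\tfrac12(x_t-x_s)-\kappa v_1(x_1).$$

Taylor's formula with integral remainder and Lemma 2 give

$$\|R_2\|_4\le Cd^{3/2}\kappa^2,\qquad\|R_3\|_2\le Cd^{5/2}\kappa^3.$$

Let $E=\frac12(x_t-x_s)-\kappa\tilde v(\bar x)$. Then $x_s+E=\bar x-\kappa\tilde v(\bar x)$ and $x_t-E=\bar x+\kappa\tilde v(\bar x)$. Thus $S(x_s+E)=x_t-E$, which gives $|S(x_s)-x_t|\le4|E|$. Moreover,

$$E=R_3+\tfrac\kappa2\big(\nabla\tilde\Psi(x_1+R_2)-\nabla\Psi(x_1)-R_2\big).$$

Since $x_1\sim\rho_1$, Lemma 4 yields

$$\|E\|_2\le\|R_3\|_2+C\kappa\|K(x_1)\|_4\|R_2\|_4+C\kappa^3\|K(x_1)\|_5^{5/2}\le Cd^{5/2}\kappa^3.$$

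Together with (5), this proves the theorem. $\square$

## A.2 PROOF OF THEOREM 2

We use the construction of Section 3. In this proof, $C$ and the constants in $O(\cdot)$ do not depend on $A$. Write

$$\rho=\rho_1,\qquad X=c_\iota(\tau)+Z,\qquad \mathbf e=c_\iota'(\tau),\qquad \xi=\tau+\mathbf e\cdot Z.$$

Functions on $\mathbb R^d$ inside expectations are evaluated at $X$ unless stated otherwise. By (4),

$$\eta:=2^{d/2}e^{-H^2/40}\le\Big(\frac{\epsilon}{AdH}\Big)^{20},\qquad\Lambda\le e^{H^2/200}.\tag{6}$$

Every unit arc of the support has mass at least $1/(4\Lambda)$. Hence, for $1\le r\le1+\epsilon$,

$$\rho_r(x)\ge\frac{(2\pi r)^{-d/2}}{4\Lambda}\exp\Big(-\tfrac12\big(\operatorname{dist}(x,\operatorname{supp}\mu)+1\big)^2\Big).\tag{7}$$

**Step 1: the circulation identity.** Since $v$ is a gradient, so is $\mathcal Dv$. With all fields taken at $r=1$, define

$$q=-\tfrac\epsilon2\log\rho+\tfrac{\epsilon^2}4\big(|v|^2-\partial_r\log\rho_r\big),\qquad b=\mathcal D^2v.$$

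Then $\nabla q=\epsilon v+\frac{\epsilon^2}2\mathcal Dv$. Taylor's formula, Lemma 2 and (4) give

$$\big\|F-\mathrm{id}-\nabla q-\tfrac{\epsilon^3}6b\big\|_{L^2(\rho)}\le Cd^{7/2}\epsilon^4\le C\epsilon^3/A.\tag{8}$$

Let $\omega(u)=(1-|2u/\Lambda-1|)_+$ be the tent function on $[0,\Lambda]$. Define a vector field $V$ by

$$\rho(x)V(x)=\frac1{2\Lambda}\sum_{j=\pm}\int_0^\Lambda\omega(u)\,c_j'(u)\,\gamma_1(x-c_j(u))\,du.$$

Since $w\ge\frac12$, we have $|V|\le2$. Put $\chi=\Phi-\frac12|\cdot|^2-q$ and $W=T-F$. Then

$$\mathbb E[V\cdot(F-\mathrm{id}-\nabla q)]=\mathbb E[V\cdot\nabla\chi]-\mathbb E[V\cdot W].\tag{9}$$

We show that the left side has order $\epsilon^3$, while the right side is much smaller unless $T$ leaks.

**Step 2: reduction to a straight line.** Let $\mathcal G$ be the event that $|Z|\le H/3$ and $\operatorname{dist}(\tau,L\mathbb Z)\ge4R$. By Lemma 3,

$$\mathbb P(\mathcal G^c)\le\eta+12R/L\le C/(Ad^5).\tag{10}$$

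On $\mathcal G$, extend the edge containing $c_\iota(\tau)$ to a full line, with periodic density $w/(2\Lambda)$. Let $\rho^\circ$ be the convolution of this measure with $\gamma_1$. It is the product of $p/(2\Lambda)$ along the line and a standard Gaussian across it. Consequently, for multi-indices $|\mathbf k|\le5$,

$$\rho^\circ(X)\ge\frac{(2\pi)^{-d/2}}{4\Lambda}e^{-H^2/18},\qquad|\partial^{\mathbf k}\rho^\circ(X)|\le CH^{|\mathbf k|}\rho^\circ(X).$$

The difference $\rho-\rho^\circ$ comes from the other edges and from two half-lines, all at distance at least $H$ from $X$. Since $|\partial^{\mathbf k}\gamma_1(y)|\le C(2\pi)^{-d/2}e^{-|y|^2/3}$, we obtain

$$|\partial^{\mathbf k}(\rho-\rho^\circ)(X)|\le C\Lambda e^{-H^2/4}\rho^\circ(X)\le Ce^{-H^2/5}\rho^\circ(X).$$

For the product model, the component of $\mathcal D^2v$ along the line is $b_1$. The vector $\mathbf e$ is a coordinate direction up to sign. The polynomial formula in Lemma 2 therefore gives, on $\mathcal G$,

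$$|\mathbf e\cdot b(X)-b_1(\xi)|\le Cd^2H^5e^{-H^2/5}\le C/A.\tag{11}$$

The same comparison in the definition of $V$ gives $V(X)=(\omega*\gamma_1)(\xi)\,\mathbf e/p(\xi)+O(e^{-H^2/5})$. Since $\omega$ is $2/\Lambda$-Lipschitz, on $\mathcal G$ we have

$$\Big|V(X)-\frac{\omega(\xi)}{p(\xi)}\mathbf e\Big|\le Ce^{-H^2/5}+\frac C\Lambda\le\frac C{Ad^3}.\tag{12}$$

**Step 3: the flow has circulation.** By Lemma 2, $\|b(X)\|_2\le Cd^{5/2}$. Use (11) and (12) on $\mathcal G$, and Cauchy–Schwarz with (10) on $\mathcal G^c$. This gives

$$\mathbb E[V\cdot b]=\mathbb E\Big[\omega(\xi)\frac{b_1(\xi)}{p(\xi)}\Big]+O(A^{-1/2}).$$

The variable $\xi-\tau$ is standard normal and independent of $\tau$. Replacing $\omega(\xi)$ by $\omega(\tau)$ costs $O(1/\Lambda)$, and turns the expectation on the right into

$$\frac1\Lambda\int_0^\Lambda\omega(u)\,w(u)\,\big((b_1/p)*\gamma_1\big)(u)\,du.$$

The periodic factor has average $\langle(w*\gamma_1)\,b_1/p\rangle=\beta$. The tent has average $\frac12$ and varies by $O(1/\Lambda)$ over a period. The last display is therefore $\beta/2+O(1/\Lambda)$. By (8),

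$$\mathbb E[V\cdot(F-\mathrm{id}-\nabla q)]\ge\epsilon^3\big(\beta/12-CA^{-1/2}\big).\tag{13}$$

**Step 4: the gradient term is small.** Let $U$ be uniform on $[0,\Lambda]$ and independent of $Z$. Put $P^\pm=(\Gamma(U),\pm H)+Z$. Each of these points has density at most $4\rho$.

Integrate by parts along both curves. Since $\omega$ vanishes at the endpoints and $\omega'(\Lambda-u)=-\omega'(u)$,

$$\mathbb E[V\cdot\nabla\chi]=-\tfrac12\,\mathbb E\big[\omega'(U)\big(\chi(P^+)-\chi(P^-)\big)\big].$$

The potential $\Phi$ is integrable here, because it lies between an affine function and $\Phi(0)+x\cdot T(x)$.

Put $g=\Phi-\frac12|\cdot|^2$. Convexity of $\Phi$ and $|P^+-P^-|=2H$ imply

$$|g(P^+)-g(P^-)|\le2H^2+2H\big(|\nabla g(P^+)|+|\nabla g(P^-)|\big).$$

By optimality and Lemma 2, $\|\nabla g\|_{L^2(\rho)}\le\|F-\mathrm{id}\|_{L^2(\rho)}\le C\sqrt d\,\epsilon$.

Next, (6) and (7) give $\mathbb E|\log\rho|\le Cd+\log(4\Lambda)\le CH^2$. The bounds in Lemma 2 give $\mathbb E|v|^2+\mathbb E|\partial_r\log\rho_r|\le Cd$. Hence $\mathbb E|q|\le CH^2$. Since $|\omega'|\le2/\Lambda$, we conclude that

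$$|\mathbb E[V\cdot\nabla\chi]|\le CH^2/\Lambda\le C\epsilon^3/A.\tag{14}$$

**Step 5: conservation of mass.** Suppose, for a contradiction, that $\operatorname{Leak}(T)<\epsilon^6/(A^2H^2)$.

Let $\zeta:\mathbb R\to[0,1]$ be $1$-Lipschitz, zero within distance $2R$ of $L\mathbb Z$, and one at distance at least $3R$ from it. Put

$$\Theta(u)=\int_0^u\frac{\omega\zeta}{p}.$$

Then $0\le\Theta\le2\Lambda$, $|\Theta'|\le2$ and $\operatorname{Lip}(\Theta')\le C$.

Let $\mathbf e_{j,k}$ be the direction of the edge $c_j([kL,(k+1)L])$. Let $O_{j,k}$ be the convex set of points of phase $j$ whose distance from this edge, measured in the first $d-1$ coordinates, is less than $R$. Define

$$\theta(x)=\Theta\big(kL+\mathbf e_{j,k}\cdot(x-c_j(kL))\big)\quad\text{on }O_{j,k},$$

and set $\theta=0$ outside these sets.

The definition is consistent. Only sets belonging to consecutive edges of the same curve meet. For collinear edges the two formulas coincide. For perpendicular edges, both arguments of $\Theta$ are within $R$ of the parameter of the common vertex, and $\Theta$ is constant there.

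Let $\mathcal B$ be the event that at least one of the following occurs:

- $|Z|>H/3$;
- $|F(X)-X|>H/3$;
- $|W(X)|>R/3$;
- $T$ changes the phase of $X$.

Lemma 3, Theorem 1 and our supposition give

$$\mathbb P(\mathcal B)\le2\eta+\frac{Cd^5\epsilon^6}{R^2}+\frac{\epsilon^6}{A^2H^2}\le\frac{C\epsilon^6}{A^2H^2}.\tag{15}$$

Off $\mathcal B$, the points $X$, $F(X)$ and $T(X)$ all lie in the set $O_{\iota,k}$ of the edge containing $c_\iota(\tau)$. On that event,

$$\theta(T(X))-\theta(F(X))=\nabla\theta(X)\cdot W+O\big(|W|^2+|W|\,|F(X)-X|\big).$$

Since $T(X)$ and $F(X)$ have the same law, the left side has total expectation zero. It is also bounded by $2\Lambda$. Therefore

$$\big|\mathbb E[\mathbf 1_{\mathcal B^c}\nabla\theta\cdot W]\big|\le2\Lambda\,\mathbb P(\mathcal B)+Cd^3\epsilon^4\le C\epsilon^3/A.$$

On $\mathcal G$ we have $\zeta(\xi)=1$, so $\nabla\theta(X)=\omega(\xi)\mathbf e/p(\xi)$. By (10), (12) and (15),

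$$\|V(X)-\mathbf 1_{\mathcal B^c}\nabla\theta(X)\|_2\le CA^{-1/2}d^{-5/2}.$$

Theorem 1 and Cauchy–Schwarz now give

$$|\mathbb E[V\cdot W]|\le C\epsilon^3A^{-1/2}.\tag{16}$$

Inserting (13), (14) and (16) into (9) yields $\beta\le CA^{-1/2}$. This is false when $A$ is a large enough absolute constant. Part 1 follows with $c_0=A^{-2}$.

**Step 6: the tear.** The set $\mathcal U$ has two connected components $\mathcal U_\pm$, one around each curve. Under both $\rho_1$ and $\rho_{1+\epsilon}$, its complement has mass at most $\eta$ by Lemma 3, and each component has mass at least $\frac12-\eta$. By part 1, (6) and Corollary 2,

$$\eta<\operatorname{Leak}(T)<\tfrac12-\eta.$$

Some component therefore contains both a point whose phase is changed by $T$ and a point whose phase is preserved. By continuity, it contains a point $x_*$ such that $T(x_*)$ lies on the plane $\{x_d=0\}$.

On this plane, $\rho_r\le(2\pi)^{-d/2}e^{-H^2/(2+2\epsilon)}$ for $1\le r\le1+\epsilon$. By (2), (7) and (6),

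$$\det\nabla T(x_*)\ge\frac{(1+\epsilon)^{-d/2}}{4\Lambda}\exp\Big(\frac{H^2}{2+2\epsilon}-\frac{(H/3+1)^2}2\Big)\ge e^{H^2/3}.$$

Under $\rho_{1+\epsilon}$, the map $T^{-1}$ changes the phase with probability $\operatorname{Leak}(T)$. The same argument and the same bound therefore apply to it. This proves part 2.

**Step 7: the flow does not tear.** Let $x$ be within $H/2$ of the support, and let $1\le r\le1+\epsilon$. Jensen's inequality, (7) and (6) give

$$\mathbb E\big[|X_0-x|^2\mid X_r=x\big]\le2r\log\mathbb E\big[e^{|X_0-x|^2/2r}\mid X_r=x\big]=2r\log\frac1{(2\pi r)^{d/2}\rho_r(x)}\le CH^2.$$

By (1) and (3), $|v_r|\le CH$ and $\|\nabla v_r\|_{\rm op}\le CH^2$ in this region. Since $\epsilon\le1/A$, a trajectory starting in $\mathcal U$ stays in the region throughout the step, in either time direction. Grönwall's lemma proves part 3. $\square$

## A.3 PROOF OF COROLLARY 3

We use $\operatorname{Lip}(T)\ge(\det\nabla T)^{1/d}$.

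(a) Choose $0<\epsilon'\le\min\{c_0d^{-4},(t-s)/s\}$ and put $s'=(t-s)/\epsilon'\ge s$. Apply Theorem 2 at $(s',\epsilon')$, with $H$ large enough that $e^{H^2/(3d)}>K$. Call the resulting law $\mu'$. The law $\mu=\mu'*\gamma_{s'-s}$ has the same two marginals at times $s$ and $t$, so its Brenier map is not $K$-Lipschitz.

Approximate $\mu$ in $W_2$ by uniform laws on finite sets. Their smoothed marginals converge, so their optimal plans converge weakly to that of $\mu$ (Villani, 2009, Theorem 5.20). The inequality $|y-y'|\le K|x-x'|$ for all pairs in the support of a plan passes to weak limits. It must therefore fail for some approximant.

(b) Take $H=Cd$, with $C$ large enough that Theorem 2 applies and $H^2/3\ge d^2$. The factor $(H/\epsilon^3)^{1/(d-1)}$ is bounded by an absolute constant. The data thus fit in a cube of side $Cd^9\sqrt s$.

(c) For the law of Theorem 2, with $s=1$, the proof of Corollary 2 and (6) give

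$$\mathbb P\big(|T(X)-F(X)|\ge H/3\big)\ge\operatorname{Leak}(T)-2\eta\ge\frac{c_0\epsilon^6}{2H^2}.$$

Hence $\|T-F\|_{L^p(\rho_1)}^p\ge c\,3^{-p}H^{p-2}\epsilon^6$. Take $p=2$ for the first claim. For the second, fix $p>2$ and let $H\to\infty$. $\square$

# B SUPPORTING LEMMAS

**Lemma 2** (Trajectory derivatives). *Let $2\le p<\infty$. For every multi-index $\mathbf k$,*

$$\|\partial^{\mathbf k}\rho_r/\rho_r\|_{L^p(\rho_r)}\le C_{|\mathbf k|,p}\,r^{-|\mathbf k|/2}.$$

*Each coordinate of $\mathcal D^{n-1}v$ is a sum of at most $C_nd^{n-1}$ products of such ratios. Each product has total order $2n-1$ and a universal coefficient bounded by $C_n$. Consequently,*

$$\|\mathcal D^{n-1}v_r\|_{L^p(\rho_r)}\le C_{n,p}\,(d/r)^{n-1/2}.$$

*Proof.* Differentiating the Gaussian kernel gives

$$\partial^{\mathbf k}\rho_r/\rho_r=\pm r^{-|\mathbf k|/2}\,\mathbb E[\mathrm{He}_{\mathbf k}(Z)\mid X_r=\cdot\,],$$

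where $\mathrm{He}_{\mathbf k}$ is a Hermite polynomial in at most $|\mathbf k|$ coordinates. Jensen's inequality proves the first bound. The heat equation gives

$$\mathcal D\frac{\partial^{\mathbf k}\rho}\rho=\frac12\sum_{i=1}^d\left[\frac{\partial_i^2\partial^{\mathbf k}\rho}\rho-\frac{\partial^{\mathbf k}\rho}\rho\frac{\partial_i^2\rho}\rho-\frac{\partial_i\rho}\rho\frac{\partial_i\partial^{\mathbf k}\rho}\rho+\Big(\frac{\partial_i\rho}\rho\Big)^2\frac{\partial^{\mathbf k}\rho}\rho\right].$$

The polynomial formula follows by induction, and holds for any positive solution of the heat equation. Hölder's inequality bounds each product. Summing the products, and then combining the $d$ coordinates, gives the last estimate. $\square$

**Lemma 3** (Gaussian tails). *Let $Y$ be either $Z$ or $(F(X_s)-X_s)/(\sqrt t-\sqrt s)$. Then $\mathbb P(|Y|\ge u)\le2^{d/2}e^{-u^2/4}$.*

*Proof.* We have $\mathbb Ee^{|Z|^2/4}=2^{d/2}$. By (1), the second variable is a weighted average over $r\in[s,t]$ of variables distributed as $\mathbb E[Z\mid X_r]$. Two applications of Jensen's inequality give $\mathbb Ee^{|Y|^2/4}\le2^{d/2}$. Now apply Markov's inequality. $\square$

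**Lemma 4** (Regularization). *Let $\Psi=\frac12|\cdot|^2+\log\rho_1$ and $M>8$. There are a convex function $\tilde\Psi$ with $M$-Lipschitz gradient, and a function $K\ge1$ with $\|K\|_{L^p(\rho_1)}\le C_pd$ for all finite $p$, such that*

$$|\nabla\tilde\Psi(z+y)-\nabla\Psi(z)|\le CK(z)|y|+CK(z)^{5/2}M^{-2}\qquad\text{for all }z,y\in\mathbb R^d.$$

*Proof.* Put $Q=X_0-\mathbb E[X_0\mid X_1]=\mathbb E[Z\mid X_1]-Z$, and let

$$B(z)=\log\mathbb E\big[e^{|Q|^2/16}\mid X_1=z\big].$$

By Cauchy–Schwarz and Jensen, $\mathbb Ee^{B(X_1)}\le\mathbb Ee^{|Z|^2/4}=2^{d/2}$. Hence $\|B\|_{L^p(\rho_1)}\le C_pd$.

The function $\Psi$ is convex, and

$$\Psi(z+y)-\Psi(z)-\nabla\Psi(z)\cdot y=\log\mathbb E\big[e^{y\cdot Q}\mid X_1=z\big].$$

We bound this quantity in two ways. First, $y\cdot Q\le4|y|^2+|Q|^2/16$. Second, Jensen's inequality gives $\mathbb E[e^{|Q|^2/(16(1+B(z)))}\mid X_1=z]\le e$. A centered real variable $Y$ with $\mathbb Ee^{Y^2/a^2}\le e$ satisfies $\mathbb Ee^Y\le e^{Ca^2}$ (Vershynin, 2018, Proposition 2.5.2). With $K=C(1+B)$, we obtain

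$$0\le\Psi(z+y)-\Psi(z)-\nabla\Psi(z)\cdot y\le\min\big\{4|y|^2+B(z),\ \tfrac12K(z)|y|^2\big\}.\tag{17}$$

Let $\tilde\Psi$ be the infimum of all paraboloids with Hessian $MI$ that lie above $\Psi$. Explicitly,

$$\tilde\Psi(z)=\inf_x\Big\{\tfrac M2|z-x|^2+\sup_y\big(\Psi(x+y)-\tfrac M2|y|^2\big)\Big\}.$$

The inner supremum is convex in $x$, and it is finite by (17). Thus $\tilde\Psi$ is the Moreau envelope of a convex function, so it is convex with $M$-Lipschitz gradient.

A paraboloid with Hessian $M'I$, where $M'\le M$, is an infimum of paraboloids with Hessian $MI$. If it lies above $\Psi$, it therefore lies above $\tilde\Psi$. Fix $z$ and put

$$h(y)=\tilde\Psi(z+y)-\Psi(z)-\nabla\Psi(z)\cdot y.$$

This function is convex and nonnegative. It always satisfies the first upper bound in (17), and it satisfies the second when $K(z)\le M$. By convexity, for every $a>0$,

$$a\,|\nabla h(y)|\le\sup_{|y'|\le|y|+a}h(y').$$

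If $K(z)\le M$, take $a=|y|$ to get $|\nabla h(y)|\le2K(z)|y|$. The case $y=0$ follows by continuity.

If $K(z)>M$, take $a=|y|+\sqrt{K(z)}$ to get $|\nabla h(y)|\le C(|y|+\sqrt{K(z)})$. In this case $\sqrt{K(z)}\le K(z)^{5/2}M^{-2}$, which completes the proof. $\square$
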